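\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\renewcommand{\labelenumi}{(\alph{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Sharp Bounds for Genetic Drift\\ in Estimation of Distribution Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an estimation of distribution algorithm (EDA), sampling noise alone drives the frequency of a neutral bit towards $0$ or $1$. Doerr and Zheng determined how long this takes. The expected absorption time is $\Theta(\mu)$ for the UMDA and $\Theta(K^2)$ for the cGA. For PBIL, after an expected number of $\Theta(\mu/\rho^2)$ iterations the frequency is within $O(\rho/\mu)$ of a boundary and the opposite bit value is never selected again.

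We give a short proof of these results. The upper bounds, which make up most of the original argument, follow for all three algorithms from one estimate for the entropy lost in an iteration and, for PBIL, one union bound. No third moments, phases, restarts, or drift theorems are needed. We also recover the exponential tail bounds and their extension to bits with a weak preference.
\end{abstract}

\section{Introduction}

A univariate estimation of distribution algorithm (EDA) stores, for each bit position, the probability of sampling a one there. It repeatedly draws search points according to these \emph{frequencies} and shifts the frequencies towards the better points. The standard examples are population-based incremental learning (PBIL)~\cite{Baluja94}, the univariate marginal distribution algorithm (UMDA)~\cite{MP96}, and the compact genetic algorithm (cGA)~\cite{HLG99}.

Since the updates use finitely many samples, a frequency moves even if its bit is irrelevant to the fitness, and in the long run it approaches $0$ or $1$. The speed of this \emph{genetic drift} limits how strong the updates can safely be; see the survey~\cite{KW20}.

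Among the \textbf{previous works}, Costa, Jones, and Kroese~\cite{CJK07} proved that with a constant learning rate the model converges to a point mass, and Friedrich, K\"otzing, and Krejca~\cite{FKK16} obtained quantitative estimates from the variance of a neutral frequency. The sharp bounds are due to Doerr and Zheng~\cite{DZ20} (see also~\cite{DZ20de} for the UMDA and the cGA). Doerr and Dufay~\cite{DD22} later analyzed the time to leave a middle range of frequencies for a general class of EDAs, and Ben Jedidia, Doerr, and Krejca~\cite{BDK23} extended the tail bounds to multi-valued variables. These two analyses do not give upper bounds on the time to reach the boundary. For the full result of~\cite{DZ20} we know of no proof other than the original one.

The UMDA case has a longer history, because its neutral frequency is the Wright--Fisher chain of population genetics. The classical diffusion approximation gives an absorption time proportional to $\mu$ times the entropy of the initial frequency~\cite{Ewens04}, and Buss and Clote~\cite{BC04} proved an upper bound of this order by a discrete Markov chain analysis. Our choice of the entropy as a potential comes from this literature.

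The hardest case in~\cite{DZ20} is PBIL. Its frequency is never absorbed, and the time from which on only one bit value is selected is not a stopping time. Doerr and Zheng first bound the time to come close to a boundary, using a square-root potential, a cubic Taylor estimate, third moments, and additive drift. They then show that an attempt to stay there forever succeeds with constant probability, bound the conditional length of a failed attempt, and add up the attempts with Wald's equation.

\textbf{Our results:} We replace this argument by a comparison of two quantities. Let $q_t$ be the distance of the frequency from $\{0,1\}$ after $t$ iterations, and let $\eps=\rho/\mu$ be the weight of one sample in the update of PBIL.
\begin{itemize}
\item The next iteration lowers the entropy of the bit by at least $\frac{\rho^2}{2\mu}\cdot\frac{q_t}{q_t+\eps}$ in expectation.
\item The probability that the bit has not settled for good by time $t$ is $O\bigl(\frac{q_t}{q_t+\eps}\bigr)$.
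\end{itemize}
There is only $\ln 2$ entropy to lose, so summing over $t$ gives the bound $O(\mu/\rho^2)$. The entropy estimate covers the UMDA and the cGA as well. The resulting constants are explicit, for example $1.39K^2$ for the cGA in place of $4K^2$.

We take two ingredients from~\cite{DZ20}. One is the splitting of an iteration into single samples, used there for the lower bounds. The other is the estimate for the probability that the first unexpected bit appears in a given iteration, used there for the failed attempts. What we add is that the splitting yields a drift estimate valid arbitrarily close to the boundary, and that this estimate has the right shape to be summed. The proof of the lower bounds in~\cite{DZ20} is already short, and we keep it.

Sections~\ref{sec:alg} and~\ref{sec:not} define the algorithms and the notation. The lower bounds are in Section~\ref{sec:lower} and the new proof of the upper bounds is in Section~\ref{sec:upper}. Section~\ref{sec:pref} treats bits with a preference, and Section~\ref{sec:disc} comments on the method.

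\section{The Algorithms PBIL, UMDA, and cGA}
\label{sec:alg}

To maximize $f\colon\{0,1\}^D\to\R$, the algorithms start with the frequency vector $p=(\frac12,\dots,\frac12)$. Each iteration draws $\lambda$ samples. All their bits are independent, and bit $j$ of a sample is one with probability equal to the $j$-th frequency. The samples are ranked as $x^{(1)},\dots,x^{(\lambda)}$ by decreasing fitness. Ties are broken by a fixed or uniformly random order of the sample indices.

\emph{PBIL} with selection size $\mu\le\lambda$ and learning rate $\rho\in(0,1]$ \emph{selects} the $\mu$ best samples and sets
\[
p\leftarrow(1-\rho)p+\frac{\rho}{\mu}\sum_{i=1}^{\mu}x^{(i)}.
\]
The case $\rho=1$ is the \emph{UMDA}, and the case $\mu=1$ is the ant system $\lambda$-MMAS. The \emph{cGA} has $\lambda=2$ and sets
\[
p\leftarrow p+\frac1K\bigl(x^{(1)}-x^{(2)}\bigr).
\]
As in~\cite{DZ20}, the frequencies are not restricted by margins, and $K$ is an even integer, so that the frequencies of the cGA lie in $\{0,\frac1K,\dots,1\}$.

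\section{Notation: An Iteration as a Sum of Small Steps}
\label{sec:not}

Until Section~\ref{sec:pref}, the first bit is \emph{neutral}, that is, $f$ does not depend on it. We write $p_t$ for its frequency after $t$ iterations and $\F_t$ for the history up to then, and we put
\[
q_t=\min\{p_t,1-p_t\},\qquad T_0=\min\{t\mid q_t\le\tfrac14\},\qquad T=\min\{t\mid q_t=0\}.
\]

Let $X_i$ be the first bit of $x^{(i)}$ in iteration $t+1$. The ranking ignores the first bits, so given $\F_t$ the $X_i$ are independent Bernoulli variables with mean $p_t$. Both update rules take the form
\begin{equation}\label{eq:split}
p_{t+1}=p_t+\xi_1+\dots+\xi_m
\end{equation}
with the following steps and parameters.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $m$ & $\xi_i$ & $\eps$ & $\delta$\\
\midrule
PBIL, UMDA & $\mu$ & $\eps(X_i-p_t)$ & $\rho/\mu$ & $\rho^2/\mu$\\
cGA & $1$ & $\eps(X_1-X_2)$ & $1/K$ & $2/K^2$\\
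\bottomrule
\end{tabular}
\end{center}
Given $\F_t$, the steps $\xi_i$ are independent and satisfy
\begin{equation}\label{eq:steps}
E[\xi_i]=0,\qquad |\xi_i|\le\eps,\qquad \sum_{i=1}^m E[\xi_i^2]=\delta\,p_t(1-p_t).
\end{equation}
The partial sums $Z_i=p_t+\xi_1+\dots+\xi_i$ lead from $Z_0=p_t$ to $Z_m=p_{t+1}$. If $0<p_t<1$, then $0<Z_i<1$ for all $i<m$. For the cGA this is trivial. For PBIL, $Z_i=(1-i\eps)p_t+\eps(X_1+\dots+X_i)$ is a convex combination in which $p_t$ has positive weight.

\section{Lower Bounds on the Time to Reach the Boundary}
\label{sec:lower}

This section is the argument of~\cite{DZ20} in the notation above. It uses the maximal form of the Hoeffding--Azuma inequality.

\begin{theorem}[{\cite[Theorem~3.10 and~(41)]{McD98}}]\label{thm:azuma}
If $d_1,\dots,d_n$ are martingale differences with $|d_k|\le\eps$, then for every $\gamma>0$,
\[
\Pr\Bigl[\max_{k\le n}|d_1+\dots+d_k|\ge\gamma\Bigr]\le2\exp\Bigl(-\frac{\gamma^2}{2n\eps^2}\Bigr).
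\]
\end{theorem}

Note that $m\eps^2$ equals $\rho^2/\mu$ for PBIL and $1/K^2$ for the cGA.

\begin{theorem}\label{thm:tail}
For every $\gamma>0$ and every integer $N\ge1$, the frequency of a neutral bit satisfies
\[
\Pr\bigl[\,|p_t-\tfrac12|<\gamma\text{ for all }t\le N\bigr]\ge1-2\exp\Bigl(-\frac{\gamma^2}{2Nm\eps^2}\Bigr).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:steps}, the $Nm$ steps of the first $N$ iterations, listed in order, are martingale differences bounded by $\eps$. By~\eqref{eq:split}, the first $tm$ of them add up to $p_t-\frac12$. Apply Theorem~\ref{thm:azuma}.
\end{proof}

\begin{corollary}\label{cor:lower}
We have $E[T_0]\ge\mu/(128\rho^2)$ for PBIL and $E[T_0]\ge K^2/128$ for the cGA.
\end{corollary}

\begin{proof}
With $\gamma=\frac14$ and $N=\lfloor1/(32m\eps^2)\rfloor$ we get $\Pr[T_0>N]\ge1-2/e>\frac14$, which also holds if $N=0$. Hence $E[T_0]\ge(N+1)/4\ge1/(128m\eps^2)$.
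\end{proof}

\section{Upper Bounds on the Time to Reach the Boundary}
\label{sec:upper}

All upper bounds come from the following lemma about the increasing function $g(x)=x/(x+\eps)$.

\begin{lemma}\label{lem:sum}
For PBIL and the cGA, $\displaystyle\sum_{t=0}^{\infty}E[g(q_t)]\le\frac{2\ln2}{\delta}$.
\end{lemma}

\begin{proof}
Let $H(z)=-z\ln z-(1-z)\ln(1-z)$, with $H(0)=H(1)=0$. Since $H\ge0$ and $H(p_0)=\ln2$, the lemma follows by taking expectations and summing over $t$ in
\begin{equation}\label{eq:drift}
H(p_t)-E[H(p_{t+1})\mid\F_t]\ge\frac\delta2\,g(q_t).
\end{equation}
To prove~\eqref{eq:drift}, condition on $\F_t$ and write $p=p_t$. We may assume $0<p<1$, as otherwise both sides vanish. Consider the convex function
\[
w(z)=\frac1{z+\eps}+\frac1{1-z+\eps},\qquad z\in[0,1].
\]
Since $-H''(z)=\frac1z+\frac1{1-z}$ and $|\xi_i|\le\eps$, we have $-H''\ge w(Z_{i-1})$ between $Z_{i-1}$ and $Z_i$. Taylor's theorem at the point $Z_{i-1}\in(0,1)$ therefore gives
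\[
H(Z_i)\le H(Z_{i-1})+H'(Z_{i-1})\,\xi_i-\tfrac12\,w(Z_{i-1})\,\xi_i^2 .
\]
The step $\xi_i$ has mean zero and is independent of $Z_{i-1}$. Moreover $E[Z_{i-1}]=p$, so $E[w(Z_{i-1})]\ge w(p)$ by Jensen's inequality. Taking expectations, summing over $i$, and using~\eqref{eq:steps}, we obtain
\[
H(p)-E[H(p_{t+1})]\ge\frac\delta2\,p(1-p)\,w(p)=\frac\delta2\bigl((1-p)\,g(p)+p\,g(1-p)\bigr)\ge\frac\delta2\,g(q_t).\qedhere
\]
\end{proof}

For PBIL with $\rho<1$, absorption is replaced by the following notion from~\cite{DZ20}. Fix $c\in(0,1]$; this includes the range $\frac12<c<\frac1{\sqrt2}$ treated there. The frequency \emph{runs away from time $t$} if $p_t\le c\rho/\mu$ and every sample selected after iteration $t$ has first bit zero, or if $p_t\ge1-c\rho/\mu$ and every such sample has first bit one. Let $\tilde T$ be the least $t$ with this property.

\begin{theorem}\label{thm:upper}
The frequency of a neutral bit satisfies
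\begin{enumerate}
\item $E[\tilde T]\le(2\ln2)(1+\frac1c)\,\mu/\rho^2$ for PBIL with $\rho<1$,
\item $E[T]\le(4\ln2)\,\mu$ for the UMDA,
\item $E[T]\le(2\ln2)\,K^2$ for the cGA.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $E[\tilde T]=\sum_{t\ge0}\Pr[\tilde T>t]$, by Lemma~\ref{lem:sum} it suffices to show that
\begin{equation}\label{eq:compare}
\Pr[\tilde T>t\mid\F_t]\le(1+\tfrac1c)\,g(q_t).
\end{equation}
If $q_t>c\eps$, the right-hand side exceeds $1$. Otherwise we may assume by symmetry that $p_t=q_t\le c\eps$. Then $\tilde T>t$ requires that a one is selected after iteration $t$. Until this happens, each iteration multiplies the frequency by $1-\rho$. So it happens for the first time in iteration $t+s+1$ with probability at most $\mu(1-\rho)^sq_t$, and
\begin{equation}\label{eq:union}
\Pr[\tilde T>t\mid\F_t]\le\sum_{s=0}^\infty\mu(1-\rho)^sq_t=\frac{q_t}{\eps}\le2g(q_t)\le(1+\tfrac1c)\,g(q_t).
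\end{equation}

(b), (c) The UMDA with $\mu=1$ has $T=1$. In all other cases, $T>t$ implies $q_t\ge\eps$ and hence $g(q_t)\ge\frac12$. Thus $E[T]=\sum_{t\ge0}\Pr[T>t]\le2\sum_{t\ge0}E[g(q_t)]\le(4\ln2)/\delta$.
\end{proof}

In the same way, $q_t\ge\frac14$ implies $g(q_t)\ge\frac15$, so the frequency leaves $[\frac14,\frac34]$ within an expected number of $(10\ln2)/\delta$ iterations. Conversely, $T\ge T_0$. For PBIL, the first time with $q_t\le c\rho/\mu$ lies between $T_0$ and $\tilde T$ whenever $c\rho/\mu\le\frac14$, and in particular whenever $\mu/\rho^2\ge16$. Together with Corollary~\ref{cor:lower}, this gives the sharp orders $\Theta(\mu/\rho^2)$, $\Theta(\mu)$, and $\Theta(K^2)$ of~\cite{DZ20}.

The proof of the main result is now complete. We briefly note three variants.

\paragraph{Unselected samples.}
The definition of running away in~\cite{DZ20} speaks of all samples. The proof there concerns the $\mu$ selected ones, which is the meaning used above. If all $\lambda$ samples are counted, no bound independent of $\lambda$ is possible: since $q_t\ge(1-\rho)^t/2$, any fixed iteration contains both bit values with probability tending to $1$ as $\lambda\to\infty$.

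Our proof also handles the time $\tilde T_\lambda$ defined with all $\lambda$ samples. Let $r=\lceil\ln(\lambda/\mu)/\rho\rceil$. In the situation of~\eqref{eq:union}, the probability that no one is selected after iteration $t$, but a one is sampled after iteration $t+r$, is at most $\sum_{s\ge r}\lambda(1-\rho)^sq_t\le q_t/\eps$. Hence $\Pr[\tilde T_\lambda>t+r\mid\F_t]\le2(1+\frac1c)g(q_t)$, and
\[
E[\tilde T_\lambda]\le r+(4\ln2)(1+\tfrac1c)\,\mu/\rho^2 .
\]
This is still $O(\mu/\rho^2)$ when $\ln(\lambda/\mu)=O(\mu/\rho)$.

\paragraph{Varying learning rates.}
The cross-entropy algorithm is PBIL with prescribed rates $\rho_t\in[\rho_{\inf},\rho_{\sup}]\subseteq(0,1]$. Lemma~\ref{lem:sum} uses only a lower bound on the variance in~\eqref{eq:steps}, so it holds with $\eps=\rho_{\sup}/\mu$ and $\delta=\rho_{\inf}^2/\mu$. The bound~\eqref{eq:union} grows by the factor $\kappa=\rho_{\sup}/\rho_{\inf}$. With the threshold $c\rho_{\sup}/\mu$ we get $E[\tilde T]=O(\kappa\mu/\rho_{\inf}^2)$, without the restriction $\kappa<2$ made in~\cite{DZ20}.

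\paragraph{Margins.}
Restricting the frequencies to $[\frac1D,1-\frac1D]$ has no effect on $p_t$ before it reaches one of these margins. Summing~\eqref{eq:drift} up to that moment shows that (b) and (c) also bound the expected time to reach a margin. For the cGA we assume here, as usual, that the margins differ from $\frac12$ by a multiple of $1/K$.

\section{Lower Bounds for Bits with a Preference}
\label{sec:pref}

The first bit \emph{weakly prefers a one} if $f(0,y)\le f(1,y)$ for all $y\in\{0,1\}^{D-1}$. Doerr and Zheng transfer the lower bounds to such bits by proving stochastic domination between two runs. It is enough to consider a single run and to rank its samples twice.

\begin{lemma}\label{lem:pref}
Consider a run on a function $f$ whose first bit weakly prefers a one, and let $p_t$ be the frequency of this bit. Rank the samples of iteration $t+1$ also by $f_0(x)=f(0,x_2,\dots,x_D)$, with the same tie-breaking order, and define $\xi_1,\dots,\xi_m$ from this second ranking as in Section~\ref{sec:not}. Given $\F_t$, these steps are independent and satisfy~\eqref{eq:steps}, and
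\[
p_{t+1}\ge p_t+\xi_1+\dots+\xi_m .
\]
\end{lemma}

\begin{proof}
The first claim holds because $f_0$ ignores the first bit. Let $x$ be a sample with first bit zero. A sample $y$ that precedes $x$ under $f_0$ also does so under $f$, because $f(y)\ge f_0(y)\ge f_0(x)=f(x)$ and ties are broken alike. So if $x$ is among the $k$ best samples under $f$, it is among the $k$ best under $f_0$. Consequently, the $k$ best under $f$ have at least as many ones in the first position as the $k$ best under~$f_0$.

For PBIL take $k=\mu$. For the cGA take $k=1$ and note that $X_1-X_2=2X_1-(X_1+X_2)$, where $X_1+X_2$ does not depend on the ranking.
\end{proof}

\begin{theorem}\label{thm:pref}
If the first bit weakly prefers a one, then for every $\gamma>0$ and every integer $N\ge1$,
\[
\Pr\bigl[\,p_t>\tfrac12-\gamma\text{ for all }t\le N\bigr]\ge1-2\exp\Bigl(-\frac{\gamma^2}{2Nm\eps^2}\Bigr),
\]
and the first time with $p_t\le\frac14$ satisfies the bounds of Corollary~\ref{cor:lower}. If the bit weakly prefers a zero, the same holds for $1-p_t$.
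\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pref}, $p_t-\frac12$ is at least the sum of the first $tm$ steps, which are martingale differences bounded by $\eps$. Theorem~\ref{thm:azuma} gives the tail bound, and the expectation follows as in Corollary~\ref{cor:lower}. For the last claim, exchange the two values of the first bit.
\end{proof}

\section{Discussion}
\label{sec:disc}

Every proof of the upper bounds needs some information beyond the mean and variance of an update. Consider the martingale that starts at $\frac12$ and moves from $p<1$ either to $(1-\delta)p$ or to the absorbing state $1$. Its conditional variance is also $\delta p(1-p)$. Yet with probability at least $\frac12$ it never jumps to $1$, and then it needs about $\ln(1/\eps)/\delta$ iterations to fall below a small threshold $\eps$. In~\cite{DZ20} the additional information is a third moment. Here it is the bound $|\xi_i|\le\eps$, on which the lower bounds rest as well.

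The larger saving comes from the range of validity of~\eqref{eq:drift}. The drift estimate for PBIL in~\cite{DZ20} ends at distance $c\eps$ from the boundary, so visits to the remaining region need an analysis of their own. Inequality~\eqref{eq:drift} continues to hold in that region. The drift it guarantees tends to zero there, but only as fast as the bound~\eqref{eq:union} on the probability of ever selecting the opposite value. A single sum therefore accounts for all failed attempts to run away.

\end{document}
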